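# A Direct Convergence Proof for a Hybrid CG-Like Algorithm for Lipschitz Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muangchoo and Phiangsungnoen proved that their hybrid conjugate gradient projection method converges to a solution of a convex constrained equation whenever the operator is monotone and Lipschitz continuous and a solution exists. This note gives a short, self-contained proof under the same assumptions. The line search bounds each trial step by a multiple of the residual, and this bound cancels the denominator of the next conjugate gradient parameter. Every iteration therefore reduces the squared distance to a solution by at least a fixed multiple of the squared residual. The proof uses no argument by contradiction, and it also shows that the residuals are square summable.

*Mathematics Subject Classification.* 65K05, 90C52, 90C56.

*Key words and phrases.* Monotone equations, conjugate gradient, hyperplane projection, global convergence.

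## 1. Introduction

Let $H:\mathbf R^n\to\mathbf R^n$ be monotone and Lipschitz continuous, and fix a nonempty closed convex set $\mathcal A\subseteq\mathbf R^n$. We are concerned with the equation

$$H(y)=0,\qquad y\in\mathcal A. \tag{1.1}$$

Large instances arise in compressive sensing and image restoration, where it is desirable to work with values of $H$ alone.

Many such methods build on the projection technique of Solodov and Svaiter [10]. A line search along a direction $d_k$ produces a hyperplane separating the iterate $y_k$ from the solutions, and the iterate is moved toward that hyperplane. Zhang and Zhou [11] used this technique with spectral gradient directions, and Li and Li [7] used it with conjugate gradient (CG) directions. More recently, Muangchoo and Phiangsungnoen [8] introduced the method HYBRIDSCG, which mixes the Polak–Ribière–Polyak (PRP), Liu–Storey (LS), Fletcher–Reeves (FR) and conjugate descent (CD) parameters. Their main result [8, Theorem 3.4] states that, if (1.1) is solvable, then $\liminf\|H(y_k)\|=0$ and $\{y_k\}$ converges to a solution.

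The proof in [8] imports three facts from [1]: the iterates and trial points are bounded, the trial steps tend to zero, and the distance to each solution is nonincreasing. It then supposes that the residuals stay away from zero, bounds the directions under this supposition, and reaches a contradiction.

Other analyses rest on the estimate

$$\|d_k\|\le K\|H(y_k)\|. \tag{1.2}$$

It is a hypothesis in the framework of Jin, Wang and Deng [5], which specializes that of Ou and Li [9]. Hamiss, Alshahrani and Syed [4, Lemma 8] derive it for a different direction with a regularized denominator. Kimiaei, Shabani and Breuß [6] enforce it by rescaling and, with an angle condition, obtain an $O(\varepsilon^{-2})$ iteration bound.

HYBRIDSCG has no such safeguard, and its denominator tends to zero with the residual. Our observation is that it satisfies (1.2) nonetheless, by a computation involving only two consecutive iterates. The convergence theorem then follows by summing one inequality.

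The individual tools are known. The distance estimate (3.4) and the closing accumulation point argument go back to [10], and the step size bound is standard (compare [4, Lemma 7]). Inequality (3.2) is the usual way to show that trial points are bounded, as in [2]. The estimate of $z_{k-1}$ by the trial step is also used in [4, Lemma 8]. What shortens the proof here is that we keep the residual on the right of (3.2), instead of replacing it by a constant, and cancel it against the CG denominator.

Section 2 recalls the method, Section 3 proves the theorem, and Section 4 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $H_k$ for $H(y_k)$, and $Sol(\mathcal A,H)$ for the solution set of (1.1). The Euclidean projection onto $\mathcal A$ is $P_{\mathcal A}$. It is nonexpansive and fixes each point of $\mathcal A$.

## 2. The hybrid PRP-LS-FR-CD method

Let $\alpha_k$ be the step size, and put $s_k=\alpha_kd_k$ and $z_{k-1}=H_k-H_{k-1}$. The direction of [8] is given by $d_0=-H_0$ and, for $k\ge1$,

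$$d_k=-H_k+\beta_k\Big(I-\frac{H_kH_k^T}{\|H_k\|^2}\Big)s_{k-1},\qquad 
\beta_k=\frac{\omega_1H_k^Tz_{k-1}+\omega_2\|H_k\|^2}{\omega_3\|H_{k-1}\|-\omega_4d_{k-1}^TH_{k-1}}. \tag{2.1}$$

This is [8, (2.4), (2.5), (2.7)], written in the projector form of Cheng [3]. The matrix in (2.1) is the orthogonal projector onto $H_k^\perp$. Hence, whatever the value of $\beta_k$,

$$H_k^Td_k=-\|H_k\|^2,\qquad \|d_k\|\ge\|H_k\|. \tag{2.2}$$

In particular, the denominator of $\beta_k$ equals $\omega_3\|H_{k-1}\|+\omega_4\|H_{k-1}\|^2$.

The assumptions are those of [8].

**Assumption 2.1.** $Sol(\mathcal A,H)\neq\emptyset$.

**Assumption 2.2.** $(H(x)-H(y))^T(x-y)\ge0$ *for all* $x,y\in\mathbf R^n$.

**Assumption 2.3.** *There is* $L>0$ *with* $\|H(x)-H(y)\|\le L\|x-y\|$ *for all* $x,y\in\mathbf R^n$.

**Algorithm 1: HYBRIDSCG [8]**

**Input.** A point $y_0\in\mathcal A$ and parameters $\omega_1,\omega_2,\omega_3\ge0$, $\ \omega_4,t,\sigma>0$, $\ \theta\in(0,2)$, $\ \mu\in(0,1)$, $\ tol\ge0$. Set $k=0$.

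**Step 1.** Stop if $\|H_k\|\le tol$.

**Step 2.** Form the direction $d_k$ defined above.

**Step 3.** Let $\alpha_k$ be the first number $\alpha$ in the list $t,t\mu,t\mu^2,\dots$ for which

$$-H(y_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2, \tag{2.3}$$

and set $\gamma_k=y_k+s_k$.

**Step 4.** Stop if $\gamma_k\in\mathcal A$ and $\|H(\gamma_k)\|\le tol$. Otherwise set

$$y_{k+1}=P_{\mathcal A}[y_k-\theta\varphi_kH(\gamma_k)],\qquad \varphi_k=\frac{-H(\gamma_k)^Ts_k}{\|H(\gamma_k)\|^2}. \tag{2.4}$$

**Step 5.** Increase $k$ by one and return to Step 1.

The input in [8] has all $\omega_i$ and $tol$ positive, so it is included here. Step 1 ensures that the denominators in (2.1) are positive and that $d_k\ne0$. When $tol=0$, the algorithm can stop only at a solution.

## 3. Theoretical results

We first bound the accepted step from both sides.

**Lemma 3.1.** *Let Assumptions 2.2 and 2.3 hold. Whenever Step 3 is reached, the line search is finite, $H(\gamma_k)\neq0$, and*

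$$\alpha_k\ge\min\Big\{t,\ \frac{\mu\|H_k\|^2}{(L+\sigma)\|d_k\|^2}\Big\},\qquad \|s_k\|\le\frac{\|H_k\|}{\sigma}. \tag{3.1}$$

*Proof.* By (2.2) and Lipschitz continuity, the left side of (2.3) is at least $\|H_k\|^2-L\alpha\|d_k\|^2$. So every trial value $\alpha\le\|H_k\|^2/((L+\sigma)\|d_k\|^2)$ is accepted. Thus the search is finite, and either $\alpha_k=t$ or $\alpha_k/\mu$ exceeds this threshold. This is the first bound.

Next, (2.3), monotonicity and the Cauchy–Schwarz inequality give, in that order,

$$0<\sigma\|s_k\|^2\le-H(\gamma_k)^Ts_k\le-H_k^Ts_k\le\|H_k\|\,\|s_k\|. \tag{3.2}$$

This proves the second bound and shows that $H(\gamma_k)\ne0$. $\square$

Put $\delta_k=\varphi_k\|H(\gamma_k)\|$, the distance from $y_k$ to the hyperplane through $\gamma_k$ with normal $H(\gamma_k)$. By (3.2) and the Cauchy–Schwarz inequality, $0<\delta_k\le\|s_k\|$. The next lemma contains the cancellation.

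**Lemma 3.2.** *Let Assumptions 2.2 and 2.3 hold, and set*

$$\kappa=1+\frac{2L}{\sigma},\qquad K=1+\frac{(\omega_1+\omega_2)\kappa}{\omega_4\sigma}.$$

*Whenever Step 3 is reached, $\|H(\gamma_k)\|\le\kappa\|H_k\|$ and $\|d_k\|\le K\|H_k\|$.*

*Proof.* By (3.1), $\|H(\gamma_k)\|\le\|H_k\|+L\|s_k\|\le\kappa\|H_k\|$.

The bound on $d_0=-H_0$ is clear, so let $k\ge1$. Since $y_{k-1}\in\mathcal A$, nonexpansiveness and (3.1) give

$$\|z_{k-1}\|\le L\|y_k-y_{k-1}\|\le L\theta\delta_{k-1}\le 2L\|s_{k-1}\|\le\frac{2L}{\sigma}\|H_{k-1}\|.$$

Hence both $\|z_{k-1}\|$ and $\|H_k\|$ are at most $\kappa\|H_{k-1}\|$. The denominator of $\beta_k$ is at least $\omega_4\|H_{k-1}\|^2$, so (2.1) and (3.1) yield

$$\|d_k\|\le\|H_k\|+|\beta_k|\,\|s_{k-1}\|
\le\|H_k\|+\frac{(\omega_1+\omega_2)\kappa\|H_k\|\,\|H_{k-1}\|}{\omega_4\|H_{k-1}\|^2}\cdot\frac{\|H_{k-1}\|}{\sigma}=K\|H_k\|.\qquad\square$$

The following theorem contains [8, Theorem 3.4].

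**Theorem 3.3.** *Let Assumptions 2.1, 2.2 and 2.3 hold. There is $c>0$, depending only on $L$ and the parameters of Algorithm 1, such that every update (2.4) satisfies*

$$\|y_{k+1}-\bar y\|^2\le\|y_k-\bar y\|^2-c\|H_k\|^2\qquad\text{for all }\bar y\in Sol(\mathcal A,H). \tag{3.3}$$

*If the algorithm does not stop, then $\sum_k\|H_k\|^2<\infty$, so that $\|H_k\|\to0$, and $\{y_k\}$ converges to a solution of (1.1).*

*Proof.* Let $\bar y\in Sol(\mathcal A,H)$. Monotonicity gives $H(\gamma_k)^T(\gamma_k-\bar y)\ge0$. Since $\varphi_k>0$, it follows that

$$\varphi_kH(\gamma_k)^T(y_k-\bar y)\ge-\varphi_kH(\gamma_k)^Ts_k=\delta_k^2.$$

By nonexpansiveness,

$$\|y_{k+1}-\bar y\|^2\le\|y_k-\bar y-\theta\varphi_kH(\gamma_k)\|^2\le\|y_k-\bar y\|^2-\theta(2-\theta)\delta_k^2. \tag{3.4}$$

The two lemmas give $\alpha_k\ge a:=\min\{t,\ \mu/((L+\sigma)K^2)\}$, so $\|s_k\|\ge a\|H_k\|$ by (2.2). By (3.2) and Lemma 3.2,

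$$\delta_k\ge\frac{\sigma\|s_k\|^2}{\|H(\gamma_k)\|}\ge\frac{\sigma a^2}{\kappa}\|H_k\|.$$

This proves (3.3) with $c=\theta(2-\theta)\sigma^2a^4/\kappa^2$.

For an infinite run, summing (3.3) gives $c\sum_k\|H_k\|^2\le\|y_0-\bar y\|^2$. By (3.3) the sequence $\{y_k\}$ is also bounded, so it has an accumulation point $y^*\in\mathcal A$, and $H(y^*)=0$ by continuity. Taking $\bar y=y^*$ in (3.3) shows that $\|y_k-y^*\|$ is nonincreasing. It tends to zero along a subsequence, hence $y_k\to y^*$. $\square$

**Remark 3.1.** If $tol>0$, an update is made only when $\|H_k\|>tol$. Under the assumptions of Theorem 3.3, the algorithm therefore stops after at most $\|y_0-\bar y\|^2/(c\cdot tol^2)$ updates, for any solution $\bar y$. We have not tried to optimize $c$.

**Remark 3.2.** The denominator of $\beta_k$ was used only through a lower bound $\omega\|H_{k-1}\|^2$ with a constant $\omega>0$. Replacing $\omega_4$ by such an $\omega$ in $K$ extends the theorem to two further cases.

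(i) The classical PRP and FR parameters have denominator $\|H_{k-1}\|^2$, whereas the term $\omega_3\|H_{k-1}\|$ is printed without a square in [8, (2.4)]. If the square is inserted, take $\omega=\omega_3+\omega_4$. This covers all nonnegative weights with $\omega_3+\omega_4>0$. In particular, $\beta_k$ in (2.1) may be any of the PRP, LS, FR and CD parameters.

(ii) Suppose the formula is kept as printed and $\omega_4=0<\omega_3$. Fix a solution $\bar y$ and put $R=\|y_0-\bar y\|$, which is positive unless the algorithm stops at once. Inequality (3.4) does not use Lemma 3.2, and it gives $\|H_k\|\le L\|y_k-\bar y\|\le LR$. So one may take $\omega=\omega_3/(LR)$. In this case $c$ also depends on $R$.

## 4. Conclusions

For a solvable problem (1.1) with a monotone Lipschitz operator, the convergence of HYBRIDSCG follows from the one-step inequality (3.3). Compared with [8], the proof dispenses with the boundedness of the trial points, the preliminary limit $\alpha_k\|d_k\|\to0$, the separate estimate of the spectral parameter, and the two arguments by contradiction. It also replaces $\liminf\|H_k\|=0$ by square summability of the residuals, which gives an explicit bound on the number of iterations.

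## References

[1] Abubakar, A. B.; Kumam, P.; Mohammad, H. A note on the spectral gradient projection method for nonlinear monotone equations with applications. *Comput. Appl. Math.* **39** (2020), 129.

[2] Abubakar, A. B.; Kumam, P.; Mohammad, H.; Awwal, A. M.; Sitthithakerngkiet, K. A modified Fletcher–Reeves conjugate gradient method for monotone nonlinear equations with some applications. *Mathematics* **7** (2019), no. 8, 745.

[3] Cheng, W. A two-term PRP-based descent method. *Numer. Funct. Anal. Optim.* **28** (2007), 1217–1230.

[4] Hamiss, K.; Alshahrani, M.; Syed, M. N. Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. arXiv:2605.15570 (2026).

[5] Jin, J.; Wang, H.; Deng, K. Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations. arXiv:2403.14924 (2024).

[6] Kimiaei, M.; Shabani, S.; Breuß, M. Subspace methods for min-max problems. arXiv:2609.17375 (2026).

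[7] Li, Q.; Li, D.-H. A class of derivative-free methods for large-scale nonlinear monotone equations. *IMA J. Numer. Anal.* **31** (2011), no. 4, 1625–1635.

[8] Muangchoo, K.; Phiangsungnoen, S. Hybrid CG-like algorithm for nonlinear equations and image restoration. *Carpathian J. Math.* **41** (2025), no. 1, 171–191.

[9] Ou, Y.; Li, L. A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations. *Numer. Algor.* **93** (2023), no. 4, 1639–1660.

[10] Solodov, M. V.; Svaiter, B. F. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 355–369. Kluwer, 1999.

[11] Zhang, L.; Zhou, W. Spectral gradient projection method for solving nonlinear monotone equations. *J. Comput. Appl. Math.* **196** (2006), no. 2, 478–484.
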